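# The limits of valency pairing: recursion, copying and group languages in categorial dependency grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the generative power of Categorial Dependency Grammars (CDG), in which valency pairing adds discontinuous dependencies to a context-free skeleton. We first consider recursion. If the sentences of a language $L$, enclosed in brackets, may be embedded in one another at every position and to any depth, then the resulting language is generated by a CDG if and only if $L$ is context-free. We then classify the group languages, which include MIX and the two-sided Dyck languages. The nonempty strings equal to the identity in a finitely generated group form a CDG-language if and only if the group has a subgroup of finite index of the form $F\times\mathbb Z^n$, with $F$ free. This extends the Muller–Schupp theorem. We also prove the conjecture of Dekhtyar and Dikovsky that no CDG generates the copy language. The three results hold more generally for the reachability languages of pushdown vector addition systems with silent transitions.

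**Keywords** Categorial grammar · Dependency grammar · Generative capacity · Pushdown vector addition systems · Recursion · Word problem

## 1 Introduction

This paper asks what the discontinuous dependencies of CDG can add to context-free grammars.

### 1.1 Generalities on discontinuous dependencies

Projective dependency grammars generate only context-free languages (Gaifman 1965), whereas natural languages have crossing constructions that go beyond this class (Shieber 1985). Clauses are also recursive. One clause may be interrupted by another, which uses the same constructions and obeys its own constraints. A grammatical formalism has to combine these two features.

### 1.2 The position of categorial dependency grammars

CDG (Dikovsky 2004; Dekhtyar et al. 2015) express crossing dependencies by pairing polarized valencies. Béchet and Foret (2021) prove that linguistically motivated subclasses of CDG are learnable from dependency structures. They conclude by recalling that the place of CDG among the formalisms beyond context-free grammars is an open problem.

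The evidence they review is mostly positive. CDG generate all context-free languages without the empty string, the language $\{a^nb^nc^n\mid n>0\}$, and the language MIX of nonempty strings with equally many $a$, $b$ and $c$. On the negative side, they cite the conjecture of Dekhtyar and Dikovsky (2004) that $\{ww\mid w\in\{a,b\}^+\}$ is not a CDG-language. Questions about closure properties later led them to extend the formalism with barriers (Béchet and Foret 2024).

### 1.3 Counters and group languages

Valencies behave as counters that cannot become negative and cannot be tested for zero. A CDG is therefore a special pushdown vector addition system. Such systems are not semilinear, and their reachability problem was only recently shown to be decidable (Guttenberg et al. 2025). The constraint of nonnegativity is the main difficulty: two subtrees with the same category cannot in general be exchanged.

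Our starting point is the well-quasi-order on runs and the amalgamation theorem of Leroux et al. (2019), which extend work of Jančar (1990). Anand et al. (2024) apply amalgamation to unboundedness properties of languages. From reachability algorithms we borrow the idea of treating large counters as integers. For finite automata with integer counters, the impossibility of copying is known (Cadilhac et al. 2011).

Group languages are a classical way to compare formalisms. Muller and Schupp (1983), with Dunwoody (1985), proved that the context-free ones are those of the virtually free groups. Counters without a stack give the virtually abelian groups, both for integer counters (Elder et al. 2008) and for Petri nets (Rino Nesin and Thomas 2015). We use the view of Muller and Schupp that a parse tree triangulates a loop in the Cayley graph. Well-quasi-orders and coverings by cosets were used for integer counters by Yuyama (2022).

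### 1.4 Main results of the paper

Table 1 summarizes the results. They concern string languages, and they require no bound on the number of types or valencies.

**Table 1** Three constructions and their status for CDG

| Construction | Language | It is a CDG-language | Result |
|---|---|---|---|
| Copying | $\{w\#w\mid w\in L\}$ | only if $L$ is bounded | Theorem 2 |
| Bracketed embedding at every position | $\mathrm{Emb}(L)$ | iff $L$ is context-free | Theorem 4 |
| Cancellation in a finitely generated group $H$ | $W(H)$ | iff $H$ is virtually $F\times\mathbb Z^n$, $F$ free | Theorem 5 |

Theorem 4 shows that no non-context-free construction of a CDG survives unrestricted embedding. It follows from a general structure theorem on the factors of CDG-languages (Theorem 3). Theorem 5 shows that, for group languages, valencies add exactly the global counting seen in MIX.

### 1.5 Organization of the paper

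Section 2 presents CDG, counter grammars and the operations on their runs. Section 3 treats copying, and Sect. 4 treats recursive embedding. Section 5 classifies the group languages; it uses Sect. 3 but not Sect. 4. Section 6 gives concluding remarks.

## 2 Background

### 2.1 Categorial dependency grammars

We call lexical items *letters*. A *factor* of a string is a contiguous substring.

A CDG assigns to each letter finitely many types $[l_m\backslash\cdots\backslash l_1\backslash A/r_1/\cdots/r_n]^P$, whose arguments may be iterated. The bracketed parts are reduced by the *local rules*
$$[C][C\backslash\beta]\vdash[\beta],\qquad [C][C^*\backslash\beta]\vdash[C^*\backslash\beta],\qquad [C^*\backslash\beta]\vdash[\beta]$$
and their mirror images.

The *potential* $P$ is a string of positive valencies $\nwarrow v,\nearrow v$ and negative valencies $\swarrow v,\searrow v$. It is *balanced* if, for each name $v$, its projections on the pair $(\swarrow v,\nwarrow v)$ and on the pair $(\nearrow v,\searrow v)$ are well bracketed. Types whose potential would pair a letter with itself are unusable, and we discard them (Béchet and Foret 2021, Lemma 29). We need only the following description of the generated language.

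**Theorem 1** (Dekhtyar and Dikovsky 2004, 2008) *A string is generated by a CDG iff its letters can be given types of the lexicon such that the bracketed parts reduce to $S$ by the local rules and the concatenated potentials are balanced.*

### 2.2 Counter grammars

**Definition 1** (Counter grammar) A *counter grammar* with $d$ counters has an axiom $S$ and finitely many rules $A\to A'A''$ and $A\to(a,z)$, where $a$ is a letter or $\varepsilon$ and $z\in\mathbb Z^d$.

A *run*, or *tree*, is a derivation tree whose nodes have labels $(x,A,y)$, with *entry* $x\in\mathbb N^d$ and *exit* $y\in\mathbb N^d$. The children of a binary node $(x,A,y)$ have labels $(x,A',x')$ and $(x',A'',y)$ for some $x'$. A leaf using $A\to(a,z)$ satisfies $y=x+z$ and yields $a$.

A run is *accepting* if its root has label $(0,S,0)$. The yields of the accepting runs form a *counter language*.

These are the languages of pushdown vector addition systems with silent transitions and acceptance by reachability (see Leroux et al. 2019, Remark 2.3).

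**Lemma 1** *Every CDG-language is a counter language. Counter languages are closed under rational transductions.*

*Proof* A counter language is specified by a context-free language over letters and counter updates. One keeps the strings whose updates lead from $0$ to $0$ within $\mathbb N^d$, and erases the updates.

The local rules of a CDG, read backwards, are a context-free grammar for sequences of types. Replace each type by its letter, followed by one unit update for each valency of its potential, using two counters for each name. Theorem 1 gives the first claim. For the second, apply the transducer to the context-free language and let it copy the updates. □

We regard the two vectors of a label $\sigma$ as one vector with $2d$ *coordinates*. We write $\sigma\le\sigma'$ when $\sigma'=\sigma+e$ with $e\in\mathbb N^{2d}$ and the nonterminals agree. The vector $e$ is the *surplus*.

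**Definition 2** (Contexts and shifts) A *context* is a tree with one unexpanded leaf, its *hole*. Its *spine* is the path from the root to the hole. Its yield is a pair $(u,v)$ of a *left* and a *right* yield. A context is *outer* if its root has label $(0,S,0)$. We write $C[t]$ for the filling of the hole by a tree or context with the same label. The context between a node and one of its descendants is a *segment*.

For $s\in\mathbb N^d$, the tree $t+s$ is obtained by adding $s$ to every entry and exit. For $e=(s,s')\in\mathbb N^{2d}$, the context $C+e$ is obtained by adding $s$ on the left of the hole and $s'$ on its right.

A tree or context *occurs* if it is a subtree or a segment of an accepting run.

### 2.3 Extensions, sums and pumps

**Definition 3** (Extension) Let $t,t'$ be two trees or two contexts. We write $t\le t'$ if the derivation tree of $t'$ is obtained from that of $t$ by inserting a possibly trivial context above each node $\nu$, under the following condition: in $t'$, the root and the hole of this context both have labels at least the label of $\nu$ in $t$.

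**Lemma 2** (Leroux et al. 2019, Lemma 3.3) *The relation $\le$ is a well-quasi-order.*

Letters and holes do not affect this result. Decorate each node with its rule (or a hole mark), its label and the labels of its children. Then apply Kruskal's theorem, comparing also the root labels. Thus every infinite sequence has an infinite increasing subsequence. Moreover every set has a finite *basis*, that is, a finite subset such that each member of the set lies above a member of the subset.

The next lemma is the amalgamation theorem of Leroux et al. (2019, Theorem 3.7), with a freedom of order that we shall need.

**Lemma 3** (Sums) *Let $t_1,\dots,t_k$ be extensions of $t$, not necessarily distinct. At each node of $t$, stack the $k$ inserted contexts in an order chosen independently for that node. The result can be labelled as an extension $t^+$ of $t$, whose surplus at the root, and at the hole if there is one, is the sum of those of the $t_i$. If $k=2$ and the contexts of $t_1$ are always on top, then $t_1\le t^+$.*

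*Proof* Traverse $t$ from left to right. Each node has two *gaps*, at its entry and at its exit. In each gap, $t_i$ inserts a sequence of updates. Before and after this sequence, its counters exceed those of $t$ by a nonnegative surplus. The updates of $t$ itself do not change this surplus.

While executing a sequence inserted by $t_i$, give the counters their value in $t_i$ plus the current surpluses of all the other $t_j$. Elsewhere, give them their value in $t$ plus all the current surpluses. These values are consistent and nonnegative, whatever the order in each gap. The claims follow from this description. □

**Definition 4** (Pump) A *cut* is a pair $(K,t)$ such that $K[t]$ is an accepting run. Let $\sigma$ be the label of the hole of $K$.

- $\mathrm{Out}(K)$ is the set of $e$ such that some outer context $K'\ge K$ has hole label $\sigma+e$.
- $\mathrm{In}(t)$ is the set of $f$ such that some tree $t'\ge t$ has root label $\sigma+f$.
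- $\mathrm{In}_0(t)$ is defined in the same way, but $t'$ must have the same yield as $t$.

A *pump* of the cut is a context with root label $\sigma+e$ and hole label $\sigma+f$, where $e\in\mathrm{Out}(K)$ and $f\in\mathrm{In}(t)$. We call $e$ and $f$ its *upper* and *lower* surpluses. The pump is *strict* if $f\in\mathrm{In}_0(t)$.

Every pump $C$ occurs, in the run $K'[C[t']]$.

**Lemma 4**

1. *$\mathrm{Out}(K)$, $\mathrm{In}(t)$ and $\mathrm{In}_0(t)$ are submonoids of $\mathbb N^{2d}$.*
2. *If $C,C'$ are pumps of a cut, with surpluses $(e,f)$ and $(e',f')$, then $CC':=(C+e')[C'+f]$ is a pump with surpluses $(e+e',f+f')$. It is strict if $C$ and $C'$ are.*
3. *For outer contexts, $\mathrm{Out}(K)\subseteq\mathrm{Out}(K_1)$ if $K\le K_1$ or $K_1=K[C]$. For trees, $\mathrm{In}_0(t)\subseteq\mathrm{In}_0(t_1)$ if $t\le t_1$ or $t_1=C[t]$.*

*Proof* Item 1 follows from Lemma 3, and item 2 from item 1. For item 3, let $K'$ witness $e\in\mathrm{Out}(K)$. In the first case take the sum of $K_1$ and $K'$ over $K$. In the second take $K'[C+e]$. Similarly, if $t'$ witnesses $f\in\mathrm{In}_0(t)$, take the sum of $t_1$ and $t'$, or the tree $(C+f)[t']$. Both have the yield of $t_1$. □

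## 3 Copying

A language is *bounded* if it is contained in $w_1^*\cdots w_k^*$ for some strings $w_i$. Let $\#$ be a new letter.

**Theorem 2** *If $\{w\#w\mid w\in L\}$ is a counter language, then $L$ is bounded. The language $\{ww\mid w\in\{a,b\}^+\}$ is not a counter language, and hence not a CDG-language.*

*Proof* Let $\rho$ be an accepting run and $\nu$ one of its nodes. Suppose that two accepting extensions of $\rho$ insert at $\nu$ contexts with yields $(u,v)$ and $(u',v')$. No inserted string contains $\#$. We claim that $uu'=u'u$ and $vv'=v'v$.

Suppose not. Sum two copies of each extension, in the order $1,2,1,2$ at $\nu$. Form two further sums by exchanging, at $\nu$ only, either the upper two contexts or the lower two. The three yields have the form $z\#z$ and the same length $2n+1$.

Each exchange alters a nonempty set of positions, and must alter corresponding positions in both halves. Hence the left gap of $\nu$ lies in the first half and its right gap in the second. Both gaps are altered, and their first altered positions are at distance $n+1$. But this distance is smaller by $|uu'|+|vv'|>0$ for the lower exchange than for the upper one. This contradiction proves the claim.

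The strings inserted in one gap therefore commute pairwise, so they are powers of one string. The yields of the accepting extensions of $\rho$ thus form a bounded language. The accepting runs have a finite basis, so $L$ is bounded.

For the second statement, use the code $a\mapsto ab$, $b\mapsto aab$, $\#\mapsto aaab$. The code of $w\#w'\#$ is a square iff $w=w'$, since the first half of such a square must end in $aaab$. By Lemma 1, a counter grammar for the squares would give one for $\{w\#w\mid w\in\{a,b\}^*\}$. But $\{a,b\}^*$ is not bounded. □

## 4 Recursive embedding

In Sects. 4.1 and 4.2 we fix a counter grammar and its language $E$.

### 4.1 Free trees and contexts

**Definition 5** (Freeness) Let $I$ be a set of counters. A tree $t$ is *$I$-free* if, for every $m$, some shift $t+s$ occurs with $s\ge m$ on $I$. The same definition applies to a context, with $I$ a set of coordinates.

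Subtrees of an $I$-free tree are $I$-free, and so are the segments along the spine of an $I$-free context. Freeness allows rearrangements that make the counters in $I$ negative, since a large shift repairs them.

**Lemma 5** (Lifting) *There are constants $B$ and $r$ with the following property. Among any $r+1$ nodes on a branch of an accepting run, two bound an $I$-free segment, where $I$ is the set of coordinates in which the label of the upper one exceeds $B$.*

*Proof* Order the cuts componentwise and choose a finite basis. Let $r$ be its size and let $B$ bound the coordinates of its hole labels. Two of the $r+1$ nodes define cuts above the same basis element. The segment $C$ between them is a pump of that element, and its upper surplus $e$ is positive on $I$. By Lemma 4, the product $CC^m$ is a pump, and it contains $C+me$. □

### 4.2 A locality theorem

**Definition 6** (Rich and dense strings) A *scale* for $E$ is a sequence $U_1,U_2,\dots$ of factors of strings of $E$, of length at least 2, such that $U_{k+1}$ contains two disjoint occurrences of $U_k$.

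A string is *$k$-rich* if it has $U_k$ as a factor. A tree or node is $k$-rich if its yield is. A string is *$(k,g)$-dense* if it is a factor of some $U_j$ and all its factors of length $g$ are $k$-rich.

Fix a scale. If $xy$ is $(k+1)$-rich, then $x$ or $y$ is $k$-rich. We say that there are *arbitrarily rich* objects of some kind if there is a $k$-rich one for every $k$.

**Theorem 3** (Locality) *For every counter language $E$ and every scale for $E$, there is $k$ with the following property. For every $g\ge1$, some context-free language contains all the $(k,g)$-dense strings and contains only factors of strings of $E$.*

There are finitely many dense strings shorter than $g$, so we may ignore them. Let $\star$ be a new letter. The *abbreviation* of a string $u$ is $u$ itself if $|u|\le2g$. Otherwise it consists of the first $g$ letters of $u$, then $\star$, then the last $g$ letters of $u$.

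A dense string overlaps a factor that is not $k$-rich in fewer than $g$ letters. Hence *abbreviating disjoint factors that are not $k$-rich preserves every occurrence of a $(k,g)$-dense string of length at least $g$.*

Say that the grammar *branches* if, for every $k$, every sufficiently rich tree that occurs has two disjoint $k$-rich subtrees. The theorem follows from the next two lemmas.

**Lemma 6** *Theorem 3 holds if the grammar branches.*

*Proof* By iteration, a sufficiently rich tree that occurs, or has a shift that occurs, has any prescribed number of disjoint subtrees of any prescribed richness.

*Bounding the counters.* Choose a maximal set $I$ of counters for which there are arbitrarily rich $I$-free trees. The empty set qualifies. Call a node *high* if some counter outside $I$ exceeds $B$ at its entry or exit. We claim that, for some $k$, there are arbitrarily rich $I$-free trees with no high $k$-rich node.

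Otherwise, for every $k$, each sufficiently rich $I$-free tree has a high $k$-rich node. Fix $j$ and start from a sufficiently rich $I$-free tree. Descend alternately to a rich high node and to the middle one of three disjoint rich subtrees. We obtain $2dr+1$ high nodes on a branch, such that each segment between them contains a $j$-rich subtree on each side.

Among these nodes, $r+1$ exceed $B$ in the same counter $c\notin I$ on the same side. Shift the tree so that it occurs and all counters in $I$ exceed $B$. By Lemma 5, a $j$-rich subtree on that side is $(I\cup\{c\})$-free. Some $c$ works for infinitely many $j$, against the maximality of $I$. This proves the claim.

Fix such a $k$, and call *good* the $I$-free trees with no high $k$-rich node.

*The grammar.* Fix $g$. The *profile* of a node is its label with the counters in $I$ deleted. The $k$-rich nodes of good trees have finitely many profiles.

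Each such node defines a context-free rule. The left side is its profile. On the right side, each child contributes its profile if it is $k$-rich, and the abbreviation of its yield otherwise. There are finitely many such rules.

Choose a minimal set $R$ of rules such that arbitrarily rich good trees use only rules of $R$. Call *$R$-trees* the good trees that use only rules of $R$. Their subtrees are $R$-trees. By minimality, every sufficiently rich $R$-tree uses all of $R$.

Let $L_R$ be the set of $\star$-free factors of the terminal strings derived by $R$ from any profile. This language is context-free. Every dense string is a factor of the yield of a $k$-rich $R$-tree, so it lies in $L_R$ by the remark on abbreviations.

*Soundness.* Let $\delta$ be a derivation tree of $R$. Take an $R$-tree $t$ with one sufficiently rich subtree for each rule application of $\delta$, these subtrees being disjoint. In each of them, select a node that uses the corresponding rule.

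Process $\delta$ from the leaves upwards. When an application $\xi$ has a child application $\xi'$, exchange two subtrees of $t$: the one at the corresponding child of the node selected for $\xi$, and the already rebuilt one at the node selected for $\xi'$. They are disjoint and their roots have the same profile. The exchange therefore respects the rules and the counters outside $I$. It also preserves the total effect on every counter.

At the end, some subtree yields the string derived by $\delta$, with a string in place of each $\star$. Counters in $I$ may have become negative. Choose $s$ large on $I$ such that $t+s$ occurs. Shifted by $s$, the rebuilt tree is a run with the same root label as $t+s$, so it occurs too. Thus $L_R$ contains only factors of strings of $E$. □

**Lemma 7** *Theorem 3 holds, with a regular language, if the grammar does not branch.*

*Proof* For some $k$, there occur arbitrarily rich trees whose $k$-rich nodes all lie on one branch. Prolong this branch to a leaf and regard it as a spine. By symmetry, we may assume that the left yields are arbitrarily rich.

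Call a context *thin* if no subtree on the left of its spine is $k$-rich, and measure its richness by its left yield. For $j\ge k$, every occurrence of $U_j$ in this yield crosses a boundary between two side subtrees. Hence a sufficiently rich thin context can be divided along its spine into any prescribed number of $j$-rich segments.

Choose a maximal set $I$ of coordinates for which there are arbitrarily rich thin $I$-free contexts. Call a spine node *high* if a coordinate outside $I$ exceeds $B$. Suppose that every sufficiently rich thin $I$-free context has a high spine node. Then, for every $j$, one of them has $2dr+1$ high spine nodes separated by $j$-rich segments. As before, a shift and Lemma 5 give a $j$-rich thin context that is free for a larger set. This contradicts maximality. So there are arbitrarily rich thin $I$-free contexts with no high spine node.

Their spine nodes have finitely many profiles, obtained by deleting the coordinates in $I$. Each step down a spine defines a transition between profiles, labelled by the abbreviation of its left yield. As in Lemma 6, choose a minimal set $R$ of transitions that suffices for arbitrarily rich contexts of this kind. Every sufficiently rich segment of these contexts uses all of $R$. The $\star$-free factors of the labels of paths of $R$ form a regular language containing the dense strings.

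For soundness, let $\tau_1\cdots\tau_n$ be a path of $R$. Take one of these contexts with $2n$ successive segments that each use all of $R$, and select an occurrence of $\tau_1$ in the first segment. Suppose that $\tau_1\cdots\tau_{i-1}$ has been assembled and ends at a node $x$. In the next two unused segments, choose nodes $y$ and $z$ at which $\tau_i$ starts. The nodes $x,y,z$ have the same profile. Exchange the segment from $x$ to $y$ with the segment from $y$ to $z$. Now $\tau_i$ follows $\tau_{i-1}$.

These exchanges respect the coordinates outside $I$ and preserve the total effect on each side. After a large shift on $I$, the rebuilt context therefore occurs. □

### 4.3 Application to embedded clauses

The following operation is a bracketed form of the nested iterated substitution of Greibach (1970).

**Definition 7** (Embedding closure) Let $\langle$ and $\rangle$ be new letters. The language $\mathrm{Emb}(L)$ is the least set $E$ containing
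$$\langle\, x_0\,a_1\,x_1\cdots a_n\,x_n\,\rangle$$
whenever the $a_i$ are letters, $a_1\cdots a_n\in L$ and $x_0,\dots,x_n\in E^*$. Its elements are called *clauses*.

**Theorem 4** *For every language $L$, the following are equivalent:*

1. *$\mathrm{Emb}(L)$ is a CDG-language;*
2. *$\mathrm{Emb}(L)$ is a counter language;*
3. *$L$ is context-free.*

*Proof* If $L$ is context-free, then $\mathrm{Emb}(L)$ is context-free and does not contain $\varepsilon$. So 3 implies 1. By Lemma 1, 1 implies 2.

Assume 2, with $L$ nonempty. Let $U_1$ be a clause, and let $U_{j+1}$ be a clause containing $U_jU_j$ and all clauses of length at most $j$. This is a scale. Let $k$ be given by Theorem 3, and put $U=U_k$ and $g=2|U|+1$. Let $L'$ be the context-free language that the theorem provides. Define
$$\tau(a_1\cdots a_n)=\langle\, U a_1 U\cdots a_n U\,\rangle .$$

If $w\in L$, then $\tau(w)$ is a $(k,g)$-dense clause, so it lies in $L'$. Conversely, if $\tau(w)\in L'$, then $\tau(w)$ is a factor of a clause. Its first and last brackets match, so it is itself a clause, and $w\in L$. Hence $L=\tau^{-1}(L')$. Since $\tau^{-1}$ is a rational transduction, $L$ is context-free. □

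**Example 1** The languages $\{a^nb^nc^n\mid n>0\}$ and MIX are CDG-languages, but their embedding closures are not. No CDG generates the embedding closure of the cross-serial pattern $\{a^mb^nc^md^n\mid m,n>0\}$ either. Allowing lexical items that are erased from the sentence does not help, by Lemma 1.

## 5 Group languages

Let $H$ be a group, $\Sigma$ a finite alphabet, and $\pi:\Sigma^*\to H$ a surjective monoid morphism. We call $\pi(w)$ the *value* of $w$, and put
$$W(H)=\{w\in\Sigma^+\mid\pi(w)=1\}.$$
For instance, MIX is such a language for $H=\mathbb Z^2$. A group has a property *virtually* if a subgroup of finite index has it.

**Theorem 5** *For every finitely generated group $H$ and every such $\pi$, the following are equivalent:*

1. *$W(H)$ is a CDG-language;*
2. *$W(H)$ is a counter language;*
3. *$H$ is virtually $F\times\mathbb Z^n$, for some $n\ge0$ and some free group $F$, possibly trivial.*

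Lemma 1 shows that 1 implies 2. Section 5.1 shows that 3 implies 1, and Sects. 5.2–5.4 show that 2 implies 3.

### 5.1 Construction of a CDG

Let $F\times\mathbb Z^n$ have finite index in $H$. Choose representatives of its right cosets, including $1$. For a string $a_1\cdots a_m$, let $\tau_i$ represent the coset of $\pi(a_1\cdots a_i)$, and write
$$\tau_{i-1}\pi(a_i)\tau_i^{-1}=(f_i,z_i)\in F\times\mathbb Z^n.$$
The string has value $1$ iff $\tau_m=1$, $f_1\cdots f_m=1$ and $\sum z_i=0$.

Annotate $a_i$ with any potential that has $|z_i(k)|$ valencies of name $v_k$, for each $k\le n$. They are all positive if $z_i(k)>0$ and all negative otherwise, and their orientations are arbitrary.

If the concatenated potentials are balanced, then $\sum z_i=0$. Conversely, suppose $\sum z_i=0$. Match the positive and negative occurrences of each name, and orient each pair according to which member comes first. The result is balanced.

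The nonempty annotated strings with $\tau_m=1$ and $f_1\cdots f_m=1$ form a context-free language. Take a grammar for it in Greibach normal form. For each rule $A\to(a,P)A_1\cdots A_j$, assign to $a$ the type $[A/A_j/\cdots/A_1]^P$. By Theorem 1, this CDG generates $W(H)$.

### 5.2 Algebraic consequences of pumping

From now on, fix a counter grammar for $W(H)$. By Lemma 1, we may assume that $\Sigma$ is closed under inverses.

Virtually polycyclic groups are finitely generated, and their class is closed under subgroups, quotients and extensions. So the union $N$ of all virtually polycyclic normal subgroups of $H$ is a normal subgroup. As $H$ is countable, $N$ is the union of a chain $N_1\subseteq N_2\subseteq\cdots$ of such subgroups. Our aim is to show that some $H/N_i$ is virtually free.

The second case in the next proof follows an idea that Gilman et al. (2018) use for semilinear languages.

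**Lemma 8** *Let $x,z\in H$. If the conjugates $z_k=x^kzx^{-k}$, $k\in\mathbb Z$, commute pairwise, then $z_k=z$ for some $k>0$.*

*Proof* Let $V$ be the abelian group generated by the $z_k$, written additively.

Suppose first that distinct finite sets $S\subset\mathbb Z$ have distinct sums $\sum_{k\in S}z_k$. Then no nonzero power of $x$ lies in $V$. Define morphisms from $\{0,1\}^*$ to $H$ by $\varphi(0)=\psi(0)=x$, $\varphi(1)=zx$ and $\psi(1)=z^{-1}x$. If $1w1$ and $1w'1$ have lengths $n$ and $n'$, then
$$\varphi(1w1)\,x^{-i}\,\psi(1w'1)\,x^{-j}=\Big(\sum_{k\in S}z_k-\sum_{k\in S'}z_{k+n-i}\Big)\,x^{n+n'-i-j}.$$
Here $S$ and $S'$ are the positions of the letter 1 in the two strings, counted from 0. This product is trivial for some $i,j\ge0$ iff $w=w'$. So $\{w\#w\mid w\in\{0,1\}^*\}$ is a rational transduction of $W(H)$, against Theorem 2.

There is therefore a nontrivial relation among the $z_k$ with coefficients in $\{0,\pm1\}$. Its shifts show that $V$ is finitely generated. Let $a_1,\dots,a_p$ generate $V$ as a monoid. By Lemma 1, the strings
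$$\alpha^i\beta^j\gamma^l\delta_1^{m_1}\cdots\delta_p^{m_p}\quad\text{such that}\quad x^iz^jx^{-l}a_1^{m_1}\cdots a_p^{m_p}=1,\quad i,j,l\ge1,$$
form a counter language. For every $n\ge1$ it contains a string with $i=j=l=n$.

For some $n<n'$, a run of the second string extends a run of the first. In the sum of $q$ copies of this extension, all letter counts are affine in $q$. With $n_q=n+q(n'-n)$, we get $n_qz_{n_q}=a+qa'$ for fixed $a,a'\in V$. So the $z_{n_q}$ are bounded modulo the finite torsion subgroup of $V$. Two of them coincide, and the lemma follows. □

**Lemma 9** *Let $P$ be a submonoid of $H$ generating a subgroup $Q$ of finite index. If $z\in Q$ commutes with $x^{-1}y^{-1}xy$ for all $x,y\in P$, then $z\in N$.*

*Proof* Since $Q$ is finitely generated, we may assume that $P$ is generated by finitely many elements $x_1,\dots,x_p$. Write $g*z=gzg^{-1}$. The elements in question form the subgroup
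$$Y=\{z\in Q\mid xy*z=yx*z\text{ for all }x,y\in P\}.$$
The monoid $P$ preserves $Y$, because $xyw*z=ywx*z=yxw*z$ for $x,y,w\in P$. Hence, for $z\in Y$ and a positive word $w$ in the $x_i$, the element $w*z$ depends only on the number of occurrences of each $x_i$ in $w$.

First let $z\in Y\cap[Q,Q]$. Spell $z$ by a word of length $\ell$ in the $x_i^{\pm1}$ with all exponent sums zero. Suppose that $w$ contains each $x_i$ at least $\ell$ times. Conjugating $w*z$ successively by the letters of $z$ then only raises or lowers these counts, and finally restores them. So $z$ commutes with $w*z$.

Put $w_0=(x_1\cdots x_p)^\ell$. Lemma 8 now applies with $x=w_0$ and with each $x=x_iw_0$. It gives $n>0$ such that $w_0^n*z=(x_iw_0)^n*z=z$ for all $i$. Thus $x_i^n*z=z$, and the set $P*z$ is finite. Each $x_i$ permutes this set. So $z$ has finitely many conjugates under $Q$, and hence under $H$.

Now let $z\in Y$ be arbitrary. The elements $z^{-1}(x_i*z)$ lie in $Y\cap[Q,Q]$, so their conjugacy classes are finite. Their normal closure $M$ is therefore finitely generated and has a centre of finite index. In $H/M$, the image of $z$ commutes with every $x_i$, so its normal closure has the same two properties. Thus $z$ lies in a virtually polycyclic normal subgroup of $H$. □

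**Definition 8** (Groups of a cut) The *left group* of a cut is the subgroup of $H$ generated by the values of the left yields of its strict pumps. The *right group* is defined symmetrically. A pump $C$ with yield $(u,v)$ acts on $H$ by $C\cdot g=\pi(u)\,g\,\pi(v)$.

**Lemma 10** *Let $(K,t)$ be a cut and let $h$ be the value of the yield of $t$.*

1. *If the left or the right group has finite index, then the elements $C\cdot h$, for strict pumps $C$, lie in finitely many cosets of $N$.*
2. *If a set $\mathcal C$ of strict pumps satisfies $\mathcal C\cdot h\subseteq Nh$, then $\mathcal C\cdot h\subseteq N_kh$ for some $k$.*

*Proof* Two trees that fit the same outer context have yields of equal value, by cancellation in $H$. Hence, for a strict pump $C$, the element $C\cdot h$ depends only on its upper surplus $e(C)$. This surplus is additive.

For item 1, let $g=C''\cdot h$ with $C''$ strict. Then $CC'\cdot g=C'C\cdot g$ for all strict pumps $C,C'$. If their yields have values $(x,v)$ and $(y,v')$, this reads
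$$(x^{-1}y^{-1}xy)\,g=g\,(vv'v^{-1}v'^{-1}).$$
The same equation holds for $h$. So $gh^{-1}$ lies in the centralizer of all these elements $x^{-1}y^{-1}xy$. If the left group has finite index, Lemma 9 shows that a subgroup of finite index of this centralizer lies in $N$. For the right group, argue in the same way with $h^{-1}g$ and the inverses of the right values.

For item 2, choose finitely many pumps in $\mathcal C$ whose upper surpluses generate the same subgroup of $\mathbb Z^{2d}$ as those of all of $\mathcal C$. For some $k$, these pumps fix $h$ modulo $N_k$. For any $C\in\mathcal C$, there are products $D,D'$ of the chosen pumps with $e(CD)=e(D')$. Modulo $N_k$, we obtain $C\cdot h\equiv CD\cdot h=D'\cdot h\equiv h$. □

**Lemma 11** *If some $H/N_i$ is virtually free, then $H$ is virtually $F\times\mathbb Z^n$.*

*Proof* By Lemma 8, an element of $H$ that normalizes a finitely generated abelian subgroup has a positive power that centralizes it.

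We first deduce that $N_i$ is virtually abelian, by induction along a subnormal series with finite or cyclic factors. Finite factors cause no difficulty. Suppose that $M$ is virtually abelian and that the next term is $M\langle x\rangle$. Take a characteristic free abelian subgroup $V$ of finite index in $M$, and a power $x^k$, $k>0$, that centralizes $V$. Then $V\langle x^k\rangle$ is abelian and has finite index in $M\langle x\rangle$.

So $N_i$ has a characteristic subgroup $V\cong\mathbb Z^n$ of finite index. The image of $H$ in $\mathrm{GL}_n(\mathbb Z)$, acting on $V$ by conjugation, is a torsion group. It is finite, because the kernel of reduction modulo 3 is torsion-free.

A free subgroup of finite index in $H/N_i$ lifts isomorphically to a subgroup of $H$. Let $F$ be the centralizer of $V$ in this lift. Then $F$ is free, and $FV\cong F\times\mathbb Z^n$ has finite index in $H$. □

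### 5.3 Test sentences

We use two published results.

- **Bottleneck criterion.** Suppose that a finitely generated group is not virtually free. Then, for every $\Delta$, its Cayley graph contains a geodesic edge path, a vertex $o$ on it, and an edge path between its ends that stays at distance at least $\Delta$ from $o$. This follows from Manning (2005, Theorem 4.6) and the fact that finitely generated groups quasi-isometric to trees are virtually free (see Antolín 2011).
- **Neumann's lemma.** No group is a finite union of cosets of subgroups of infinite index (Neumann 1954).

For a normal subgroup $M$, the *norm modulo $M$* of a string is the distance from $1$ to its value in the Cayley graph of $H/M$.

**Lemma 12** *Let $M$ be a finitely generated normal subgroup such that $H/M$ is not virtually free, and let $q\ge1$. There is $s\in W(H)$ with the following property. Let $w$ be a factor of length at least $|s|$ of a string $s\,a_1\,s\cdots a_j\,s$, where the $a_i$ are letters. Then every binary bracketing of $w$ has a constituent whose norm modulo $M$ exceeds $q$.*

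*Proof* We work in the Cayley graph of $H/M$.

*Circuits.* Apply the bottleneck criterion with $\Delta$ large, and translate so that the geodesic starts at $1$. Follow the geodesic and return along the other path. The label of this loop has its value in $M$. Append a product of fixed strings for the generators of $M$ and their inverses, so as to obtain a string $c\in W(H)$. The appended part stays within a distance of $1$ that does not depend on $\Delta$.

Thus the path of $c$ meets the open ball of radius $3q$ around $o$ only along one geodesic *stretch* of $6q$ letters centred at $o$. The distance from $1$ to $o$ can be made as large as we wish. Give weight 1 to the letters of the stretch and weight 0 to the others.

Consider any path that meets this open ball only while running forwards through the stretch. Send the $i$-th vertex of the stretch, $0\le i\le6q$, to $i$ in the cycle $\mathbb Z/6q\mathbb Z$, and all other vertices of the path to $0$. This map does not increase distances. Hence:

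$(*)$ A factor of weight $\theta\le3q$ has norm at least $\theta$.

A minimal constituent of weight greater than $q$ has weight at most $2q$. So $(*)$ gives:

$(**)$ A constituent of weight greater than $q$ contains one of norm greater than $q$.

*The string $s$.* Let $c_1$ be such a circuit. Let $c_2$ be another one, whose centre is at distance at least $3q+|c_1|+1$ from $1$. Put
$$p=|c_2|,\qquad \ell=p(|c_1|+1),\qquad s=c_1^{2\ell}c_2 .$$
Suppose that all constituents of a bracketing of $w$ have norm at most $q$. Some constituent $X$ has length between $\ell$ and $2\ell$.

If $X$ contains a complete block $c_2$, then it is a factor of $c_1^{2\ell}c_2\,a\,c_1^{2\ell}$ for some letter $a$. The path of this string meets the ball of $c_2$ only in its stretch. This contradicts $(**)$ for the weights of $c_2$.

Otherwise $X=ef$ or $X=fe$, where $|e|\le p$ and $f$ is a factor of $c_1^{2\ell}$. By symmetry take $X=ef$. Use the weights of $c_1$ on $f$. Then $f$ has weight at least $6qp$. By $(**)$, every constituent inside $f$ has weight at most $q$. In particular $e$ is nonempty.

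Descend from $X$ to the last letter of $e$. Each step removes a constituent inside $e$ on the left, or a constituent inside $f$ on the right. There are fewer than $p$ steps of the first kind. So some block of consecutive steps of the second kind removes weight at least $6q$. Stop as soon as the weight removed in this block exceeds $2q$.

We obtain constituents $X'$ and $X''$ with $X'=X''y$, where $y$ has weight in $(2q,3q]$. By $(*)$, the norm of $y$ exceeds $2q$. But $X'$ and $X''$ both have norm at most $q$, a contradiction. □

Assume from now on that **no $H/N_i$ is virtually free**. In view of Lemma 11, it remains to derive a contradiction.

There are countably many cuts. We can therefore list as $Z_1,Z_2,\dots$ all the sets $gQg'$, where $g,g'\in H$ and $Q$ is trivial or is a left or right group of infinite index of some cut. Since $H$ is infinite, each $Z_j$ is a left coset of a subgroup $Q_j$ of infinite index.

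**Definition 9** (Test sentences) Put $T_0=\varepsilon$. Given a *template* $s_k=a_1\cdots a_m\in W(H)$, put
$$T_k=T_{k-1}\,a_1\,T_{k-1}\cdots a_m\,T_{k-1}.$$
The templates are chosen in turn as follows.

- The template $s_{2i-1}$ is given by Lemma 12 for $M=N_i$ and $q=i+2|T_{2i-2}|$.
- Let $\mathcal B$ be the set of values of strings of length at most $2|T_{2i-1}|+2$. Choose a finite set $\mathcal S\subset H$ with more than $2i|\mathcal B|$ elements, such that $g^{-1}g'\notin fQ_jf^{-1}$ for distinct $g,g'\in\mathcal S$, all $f\in\mathcal B$ and all $j\le i$. Neumann's lemma lets us choose its elements one by one. The template $s_{2i}$ is any string of $W(H)$ in which each $g\in\mathcal S$ is the value of a prefix followed by at least three letters.

The odd levels will force constituents of large norm. The even levels will force a left or right group of finite index.

Every $T_k$ has value $1$. For $k\le n$, the string $T_n$ consists of designated copies of $T_k$ separated by single letters. In a run for $T_n$, a node is *$k$-full* if its yield contains one of these copies. We count a node among its own descendants.

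**Lemma 13** *Let $1\le i\le n$. Below every $2i$-full node of a run for $T_{2n}$, there are nodes $\lambda_i,\nu_i,\mu_i$, each a descendant of the preceding one, such that:*

1. *the yield of $\lambda_i$ has length at most $4|T_{2i}|$;*
2. *if $(u,v)$ is the yield of the segment from $\lambda_i$ to $\nu_i$, then $\pi(u)$ or $\pi(v)^{-1}$ lies outside $Z_1\cup\dots\cup Z_i$;*
3. *$\mu_i$ is $(2i-2)$-full, and its yield has norm greater than $i$ modulo $N_i$.*

*Proof* Let $\lambda_i$ be a minimal $2i$-full descendant. Its two children are not $2i$-full, so their yields have length at most $2|T_{2i}|$. This gives item 1.

Fix a copy of $T_{2i}$ in the yield of $\lambda_i$. For $g\in\mathcal S$, take the three letters of the template that follow the prefix of value $g$, and the lowest node containing these three letters. One of its children, say $Y_g$, contains two of them and has an end between the first and the third. In particular $Y_g$ is $(2i-1)$-full.

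Let $(u,v)$ be the yield of the segment from $\lambda_i$ to $Y_g$. If the end in question is the left end, then $\pi(u)=\alpha gf$. If it is the right end, then $\pi(v)^{-1}=\beta gf$. Here $f\in\mathcal B$, and $\alpha,\beta$ do not depend on $g$.

Suppose that item 2 fails for every $Y_g$. Then two distinct elements $g,g'$ share the side, the element $f$ and a coset $Z_j$ with $j\le i$. This gives $(gf)^{-1}g'f\in Q_j$, against the choice of $\mathcal S$. So some $Y_g$ can serve as $\nu_i$.

Finally, erase from the yield of $\nu_i$ all letters belonging to designated copies of $T_{2i-2}$. What remains contains $s_{2i-1}$ and is a factor of a string of the form considered in Lemma 12. The run induces a binary bracketing of it. Let $\mu_i$ be a node inducing a constituent of norm greater than $i+2|T_{2i-2}|$.

This constituent has at least two letters, so $\mu_i$ is $(2i-2)$-full. Complete copies of $T_{2i-2}$ have value $1$, so restoring the erased letters changes the norm by at most $2|T_{2i-2}|$. This gives item 3. □

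### 5.4 Passing to the limit

For each $n$, take an accepting run for $T_{2n}$. Apply Lemma 13 with $i=n,n-1,\dots,1$, starting at the root and continuing each time from $\mu_i$. This marks nodes
$$\lambda_n,\ \nu_n,\ \mu_n,\ \dots,\ \lambda_1,\ \nu_1,\ \mu_1$$
down one branch. Below, $\kappa$ stands for any of $\lambda,\nu,\mu$.

For fixed $i$, there are finitely many possibilities for the yield of $\lambda_i$ together with the positions in it of the marked nodes below. By Lemma 2 and a diagonal extraction, we obtain accepting runs $\rho_1,\rho_2,\dots$, where $\rho_n$ has marked nodes of all levels $i\le n$, satisfying (a) and (b) below. We write $(K_n(\kappa_i),t_n(\kappa_i))$ for the cut of $\rho_n$ at $\kappa_i$.

(a) For $n\ge i$, the yield of $\lambda_i$ and the positions in it of the marked nodes below do not depend on $n$.

(b) For $i\le n\le n'$, we have $t_n(\kappa_i)\le t_{n'}(\kappa_i)$.

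Another application of Lemma 2 gives an infinite set $J$ such that:

(c) For $i<n$ in $J$, we have $K_i(\kappa_i)\le K_n(\kappa_n)$.

By "the cut at $\kappa_i$" we now mean the cut $(K_i(\kappa_i),t_i(\kappa_i))$. Properties (a)–(c) imply:

(d) For $i<n$ in $J$, the segment of $\rho_n$ from $\kappa_n$ to $\kappa_i$ is a strict pump of the cut at $\kappa_i$.

**Lemma 14** *Let $i<m<j<l$ be the first four elements of $J$. The left or the right group of the cut at $\mu_m$ has finite index.*

*Proof* Let $D$ be the segment of $\rho_l$ from $\mu_l$ to $\mu_m$. By (d), it is a strict pump of the cut at $\mu_m$. We insert other pumps into it.

Fix $\kappa\in\{\lambda,\nu\}$ and split $D=D_1[D_2]$ at $\kappa_j$. Let $\sigma$ be the label of $\kappa_i$ in $\rho_i$. By (b) and (c), the label of $\kappa_j$ in $\rho_l$ is $\sigma+s$ for some $s\in\mathbb N^{2d}$.

For $n>i$ in $J$, let $C$ be the segment of $\rho_n$ from $\kappa_n$ to $\kappa_i$, and let $(e,f)$ be its surpluses over $\sigma$. By (d) and Lemma 4,
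$$e\in\mathrm{Out}(K_i(\kappa_i))\subseteq\mathrm{Out}(K_m(\kappa_m))\subseteq\mathrm{Out}(K_m(\mu_m)),$$
$$f\in\mathrm{In}_0(t_i(\kappa_i))\subseteq\mathrm{In}_0(t_m(\kappa_i))\subseteq\mathrm{In}_0(t_m(\mu_m)).$$
Therefore
$$D'=(D_1+e)\big[(C+s)[D_2+f]\big]$$
is also a strict pump of the cut at $\mu_m$.

For a marked node $\eta$, let $\ell(\eta)$ be the value of the left yield of the segment from $\eta$ to $\mu_1$. By (a), it does not depend on the run. The segment from $\eta$ to $\eta'$ has left value $\ell(\eta)\ell(\eta')^{-1}$.

Let $Q$ be the left group of the cut at $\mu_m$, and put $Q'=\ell(\mu_m)^{-1}Q\,\ell(\mu_m)$. The left values of $D$ and $D'$ lie in $Q$. Multiplying the inverse of the first by the second gives
$$\ell(\kappa_j)^{-1}\ell(\kappa_n)\cdot\ell(\kappa_i)^{-1}\ell(\kappa_j)\in Q'.$$
The case $n=j$ shows that the second factor lies in $Q'$. Hence $\ell(\kappa_n)\in\ell(\kappa_j)Q'$ for all $n>i$ in $J$.

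Use this for both choices of $\kappa$. The left value of the segment from $\lambda_n$ to $\nu_n$ then lies in the fixed set $\ell(\lambda_j)\,Q'\,\ell(\nu_j)^{-1}$. Symmetrically, the inverse of its right value lies in a fixed set $gQ''g'$, where $Q''$ is the right group.

If both groups had infinite index, these two sets would appear in the list $Z_1,Z_2,\dots$. For large $n\in J$, this contradicts item 2 of Lemma 13. □

*Proof of Theorem 5* Let $h_n$ be the value of the yield of $\mu_n$. By (d), Lemma 14 and item 1 of Lemma 10, the $h_n$ with $n\in J$ lie in finitely many cosets of $N$. Choose an infinite set $J'\subseteq J$ on which this coset is constant, and let $p=\min J'$.

Apply item 2 of Lemma 10 to the cut at $\mu_p$ and to the pumps given by (d) for $n>p$ in $J'$. We obtain $k$ such that $h_n\in N_kh_p$ for all $n\in J'$. For $n\ge k$ in $J'$, the norm of the yield of $\mu_n$ modulo $N_n$ is then at most the length of the yield of $\mu_p$. By Lemma 13 it exceeds $n$, which is impossible for large $n$.

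So some $H/N_i$ is virtually free, and Lemma 11 completes the proof. □

## 6 Conclusion

We have given two exact limits on the weak generative power of CDG and proved the copy conjecture. Under embedding at every position, CDG handle exactly the context-free constructions. Among group languages, they handle exactly the combinations of free cancellation and global counting, up to finite index. Neither more valencies nor erased lexical items move these limits.

For grammar design and inference, Theorem 4 identifies targets that no CDG describes exactly, whatever algorithm is used to learn it. A formalism meant to combine a non-context-free construction with unrestricted embedding needs a mechanism beyond global valency pairing. This supports the study of extensions such as the barriers of Béchet and Foret (2024).

Our use of well-quasi-orders gives no numerical bounds. It would be interesting to know how many valency names are needed to embed a given construction to a given finite depth, and which group languages become available with barriers.
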